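# Private non-monotone submodular maximization: a log-star threshold against eavesdroppers

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies agents that maximize a shared nonnegative submodular utility under a partition matroid, in the value oracle model, when no policy may be predicted as chosen with probability above $\gamma$. No protocol can guarantee more than a fraction $\gamma$ of the optimum. We show that without monotonicity, polynomially many queries cannot attain this fraction for any fixed $\gamma\in(0,1)$. Suppose that the agents share a secret seed and need privacy only against outside eavesdroppers. Then, on $n$ policies, the factor $\gamma$ is attainable if $1/\gamma\ge\log^*n+32$, and unattainable if $1/\gamma\le\log^*n-\log^*\log^*n-5$. Over all $n$, the optimal relative loss is the reciprocal of a tower of twos of height $(1+o(1))/\gamma$ as $\gamma\to0$. If privacy must also hold against the other agents, the loss is much larger. For $\gamma\le(3-\sqrt5)/2$, the optimal factor is then $\gamma-\gamma^3/(2-\gamma)^2$, and in this range we also determine it for every monotonicity ratio.**

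## I. Introduction

We consider agents $\mathcal A$ that communicate over a connected graph $\mathcal G$. Agent $a$ owns a policy set $\mathcal P_a$ and a budget $\kappa_a\in\mathbb Z_{\ge1}$. The policy sets are disjoint, and their union $\mathcal P$ has $n$ elements. Given a value oracle for a submodular $f:2^{\mathcal P}\to\mathbb R_{\ge0}$, the agents seek a profile $\bar{\mathcal R}\in\mathcal I$ whose value approximates

$$\mathrm{OPT}=\max_{\mathcal R\in\mathcal I}f(\mathcal R),\qquad \mathcal I=\{\mathcal S\subseteq\mathcal P:\ |\mathcal S\cap\mathcal P_a|\le\kappa_a,\ a\in\mathcal A\}.\tag{1}$$

A protocol has *factor* $\rho$ if $\mathbb E[f(\bar{\mathcal R})]\ge\rho\,\mathrm{OPT}$ on every instance. Rezazadeh and Kia [1] introduced a privacy requirement for (1). We formalize it with the instance fixed, so the adversary may know the instance, and we distinguish two adversaries.

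*Definition 1:* A protocol is *$\gamma$-private against outsiders* if, on every instance, each policy belongs to $\bar{\mathcal R}$ with probability at most $\gamma$ conditionally on all messages. The agents may share a random seed that the eavesdropper does not see. The protocol is *fully $\gamma$-private* if, for every agent $a$ and $p\in\mathcal P_a$, this bound holds conditionally on the messages and on everything the other agents know.

Full privacy corresponds to [1], whose adversaries include the other agents. Without a shared seed the two notions coincide, because private coins remain independent given the messages.

An instance with one useful policy shows that no factor above $\gamma$ is possible. With unlimited queries the factor $\gamma$ is attained, by keeping each policy of an optimum independently with probability $\gamma$. The question is how close an efficient protocol can get.

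For monotone $f$, the factor of [1] tends to $1-\exp(-1+(1-\gamma)^{1/\kappa_{\max}})\le1-\mathrm e^{-\gamma}$, where $\kappa_{\max}=\max_a\kappa_a$. Measured continuous greedy [2], stopped early, already gives $\gamma-o(1)$ for monotone $f$ and $\gamma\le1-1/\mathrm e$. What remains for small $\gamma$ is to remove monotonicity, as is needed when policies have costs or interfere with each other. There, local search inside $[0,\gamma]^n$ gives $\gamma-\gamma^2/2-o(1)$ for $\gamma\le(3-\sqrt5)/2$ [3], [4].

Our main result is that, against outsiders, the unavoidable loss is positive but of inverse tower order. We prove a lower bound and an algorithm whose tower heights agree up to a factor $1+o(1)$. The underlying subproblem, maximizing utility minus prices, is studied in [5], [6]. Those works charge the benchmark for the price of the optimum, whereas we charge it for the price of all policies. We know of no earlier log-star bound for either problem.

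Our second result is the exact factor under full privacy for $\gamma\le(3-\sqrt5)/2$. For general utilities it equals $4\gamma(1-\gamma)/(2-\gamma)^2$. This function, and the device of attaching a hidden cut to a monotone instance, also appear in recent work on streaming algorithms [7]. Our contribution here is the matching pair of bounds for privacy, for every monotonicity ratio [8].

We build on several known techniques: hidden partitions [3], [9], lotteries from the ellipsoid method [10], simultaneous greedy [11], double greedy [12] with asymmetric weights [6], and linearization of approximation guarantees [13]. Our protocols exchange the policy lists openly. They protect the final choices only, and we do not optimize message size.

## II. Notation

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. Let $\log^*x$ be the least $k\ge0$ with $\mathrm{tow}(k)\ge x$, and set $\log^*(1/0)=\infty$. For prices $c\in\mathbb R^n_{\ge0}$, write $c(\mathcal S)=\sum_{p\in\mathcal S}c_p$. The vector $\mathbf 1_{\mathcal S}$ is the indicator of $\mathcal S$, and $\mathcal O$ is an optimizer of (1). We call $f$ *$\mu$-monotone* if $f(\mathcal T)\ge\mu f(\mathcal S)$ whenever $\mathcal S\subseteq\mathcal T$. Thus $\mu=1$ is the setting of [1], and $\mu=0$ imposes nothing. Query counts are totals over all agents.

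## III. Problem Reformulation

For privacy against outsiders, it suffices to compute a *$\gamma$-lottery*: a distribution on $\mathcal I$ that includes each policy with probability at most $\gamma$. The agents flood their policy lists and budgets, compute the same lottery deterministically, and draw from it with the secret seed. The messages are independent of the draw. Finding a good lottery reduces to a pricing problem.

**Lemma 3.1** *Let $f$ be integer valued and let $\gamma,\varepsilon\in[0,1)$ be rational. Suppose that a deterministic polynomial-time routine, given rational prices $c\ge0$, returns $\mathcal S\in\mathcal I$ with*

$$f(\mathcal S)-c(\mathcal S)\ge\gamma\big((1-\varepsilon)\mathrm{OPT}-c(\mathcal P)\big).\tag{2}$$

*Then a $\gamma$-lottery of value at least $(1-\varepsilon)\gamma\,\mathrm{OPT}$ can be computed in deterministic polynomial time.*

For full privacy we use the multilinear extension $F(\mathbf x)=\mathbb E[f(\mathcal R_{\mathbf x})]$, where $\mathcal R_{\mathbf x}$ contains each $p$ independently with probability $x_p$. The gradient $\nabla F$ is entrywise nonincreasing. Hence, for $\mathbf d\ge0$, $F$ is concave along $\mathbf d$, the increment $F(\mathbf x+\mathbf d)-F(\mathbf x)$ is nonincreasing in $\mathbf x$, and

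$$\mathbf d\cdot\nabla F(\mathbf x+\mathbf d)\le F(\mathbf x+\mathbf d)-F(\mathbf x)\le\mathbf d\cdot\nabla F(\mathbf x).\tag{3}$$

If $f$ is $\mu$-monotone, then $F(\mathbf x+\mathbf d)\ge\mu F(\mathbf x)$.

Let $\mathcal M$ be the convex hull of the indicators of feasible sets. Suppose that one agent broadcasts $\mathbf x\in\mathcal M\cap[0,\gamma]^n$, and that each agent applies randomized pipage rounding [14] to its own block with fresh coins. Each move has mean zero and follows a coordinate direction or a difference of two such directions. Since $F$ is convex along these directions, $\mathbb E[f(\bar{\mathcal R})]\ge F(\mathbf x)$. The outcome is feasible, and $p$ is chosen with conditional probability $x_p\le\gamma$. Such a protocol is therefore fully $\gamma$-private.

## IV. Limits of private policy selection

### A. Privacy against outsiders

The lower bound uses layers of rapidly increasing value. Each layer hides a small set of harmful policies. A protocol that cannot locate them damages all more valuable layers as soon as it uses a noticeable part of that layer. It can therefore collect a surplus from essentially one layer at a time, whereas the optimum collects from all of them.

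**Theorem 4.1 (Lower bound)** *Let $\gamma\in(0,1)$, let $L\ge1/\gamma+3$ be an integer, and put $T_L=\mathrm{tow}(L+\log^*L+1)$. Let $n\ge T_L$. Every protocol that makes at most $2^{\sqrt n}$ queries and selects each policy with probability at most $\gamma$ has an instance on $n$ policies with*

$$\mathbb E[f(\bar{\mathcal R})]\le(1-1/T_L)\,\gamma\,\mathrm{OPT}.$$

*This holds even if $\kappa_a=|\mathcal P_a|$ for all $a$ and $f$ is $(1-1/L)$-monotone.*

The theorem covers both notions of privacy, as well as a trusted central planner. Since $L$ can be arbitrarily large, any fixed departure from monotonicity puts the factor $\gamma$ out of reach.

Algorithm 1 shows that the tower is of the right height. It guesses $b\approx c(\mathcal P\setminus\mathcal O)$. Each stage settles part of a working set and reduces the price of the remainder from $Mb$ to $O(b\log M)$.

---
**Algorithm 1** Pricing routine, with $h(\mathcal S)=f(\mathcal S)-c(\mathcal S)$

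1. Record $\emptyset$. Let $\mathcal B$ be a feasible set of maximum price that contains only positively priced policies.
2. For each $b\in\{\varepsilon c(\mathcal P)\}\cup\{2^ic_p:\ p\in\mathcal P,\ 0\le i\le\lceil\log_2n\rceil\}$:
   - Set $\mathcal W\leftarrow\mathcal B$. If $b=0$, record $\mathcal W$ and set $\mathcal W\leftarrow\emptyset$.
   - While $c(\mathcal W)>8b$, perform a *stage*:
     - Put $M=c(\mathcal W)/b$ and $\mathcal S_0=\mathcal W$.
     - For $i=0,1,\dots$, let $\pi_i$ be the maximum of $0$ and the ratios $(h(\mathcal S_i\setminus\{p\})-h(\mathcal S_i))/c_p$ over $p\in\mathcal S_i$ with $c_p\le b$. Stop if $\pi_i=0$. Otherwise delete a maximizer $p_i$ to obtain $\mathcal S_{i+1}$. Record every $\mathcal S_i$.
     - Put $v_{\mathcal W}=\max\{0,\max_ih(\mathcal S_i)\}$, $\tau=(b+v_{\mathcal W})/M$ and $G_i=v_{\mathcal W}+\tau-h(\mathcal S_i)$.
     - Let $\mathcal T$ be the first $\mathcal S_i$ with $b\pi_i\le G_i$. Set $\mathcal W\leftarrow\mathcal W\setminus\mathcal T$.
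   - Put $\mathcal Z=\mathcal W\cup(\mathcal P\setminus\mathcal B)$. Starting from empty sets, grow $28$ disjoint feasible subsets of $\mathcal Z$. Always make the allowed insertion with the largest gain in $h$, until no allowed insertion has positive gain. Record the $28$ sets.
3. Return a recorded set that maximizes $h$.
---

**Theorem 4.2 (Performance of Algorithm 1)** *Let $f$ be integer valued, and let $\gamma>0$ and $\varepsilon\in[0,1)$ be rationals with*

$$1/\gamma\ \ge\ k:=32+\min\{\log^*n,\ \log^*(1/\varepsilon)\}.$$

*Then Algorithm 1 satisfies (2). Consequently, agents with a shared secret seed have a polynomial-time protocol that is $\gamma$-private against outsiders and has factor $(1-\varepsilon)\gamma$.*

The two theorems have the following consequences for privacy against outsiders, with a shared seed and polynomially many queries.

- For large $n$, the exact factor $\gamma$ is attainable if $1/\gamma\ge\log^*n+32$. It is unattainable if $1/\gamma\le\log^*n-\log^*\log^*n-5$.
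- For fixed $\gamma\le1/33$ and $L=\lceil1/\gamma\rceil+3$, the optimal relative loss $\varepsilon^\star$ over all $n$ satisfies

$$\frac1{\mathrm{tow}(L+\log^*L+1)}\le\varepsilon^\star\le\frac1{\mathrm{tow}(\lfloor1/\gamma\rfloor-32)}.$$

### B. Full privacy

The lottery above correlates the agents' choices, so it does not hide them from each other. We now determine the cost of doing so. Define

$$y=\frac{\gamma}{1+\sqrt{(1-\gamma)(1-\gamma+\mu\gamma)}},\qquad\rho=\gamma\big(1-(1-\mu)y^2\big).$$

Put $\sigma=2y(1-y)$ and $\lambda=(1-\gamma)/\gamma$. The number $y$ solves $\gamma(1-(1-\mu)y^2)=2y-(2-\mu)y^2$, so

$$\rho=\sigma+\mu y^2,\qquad(1-y)^2=\lambda\rho.\tag{4}$$

**Theorem 4.3 (Lower bound under full privacy)** *Fix $0<\gamma\le2/3$, $\mu\in[0,1]$ and $\varepsilon>0$. A fully $\gamma$-private protocol with factor $\rho+\varepsilon$ on $\mu$-monotone utilities needs exponentially many queries in $n$, even for two agents.*

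Algorithm 2 takes a guess $\mathbf q\in\mathcal M$ of $\mathbf 1_{\mathcal O}$. It returns a capped point and a direction in which to improve the guess.

---
**Algorithm 2** Capped double greedy, with $1/\delta$ an integer

Initialize $\mathbf l=\mathbf 0$, $\mathbf u=\mathbf 1$, $\mathbf g=\mathbf 0$ and $\theta_p=\min\{\gamma,q_p\}$. In any state, write $w_p=u_p-l_p$ and $m_p=l_p+\theta_pw_p$. Let $\mathbf u^{\mathcal S}$ be $\mathbf u$ with its entries in $\mathcal S$ replaced by those of $\mathbf m$. Repeat:

1. *Collapse.* Find $\mathcal S\subseteq\{p:w_p>0\}$ minimizing $F(\mathbf u^{\mathcal S})$. Set $l_p,u_p\leftarrow m_p$ for all $p\in\mathcal S$. For each $p\in\mathcal S$ with $q_p<\gamma$, add $(1-y)^2w_p\,\partial_pF(\mathbf l)$ to $g_p$, using the old $w_p$ and the new $\mathbf l$.
2. If $\mathbf l=\mathbf u$, return $\mathbf x=\mathbf l$ and $\mathbf g$.
3. *Step.* Pick $p$ with $w_p>0$. Put $A=\partial_pF(\mathbf l)$ and $B=-\partial_pF(\mathbf u)$. Let $\nu=0$ if $\sigma q_pA\le y^2B$, and $\nu=\theta_p$ otherwise. Add $\nu\delta$ to $l_p$, subtract $(1-\nu)\delta$ from $u_p$, and add $\sigma\delta((1-\nu)A-\nu B)$ to $g_p$.
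---

One agent runs Algorithm 2 for $T$ rounds. It starts from $\mathbf q^1=\mathbf 0$ and lets $\mathbf q^{t+1}$ be the Euclidean projection of $\mathbf q^t+\mathbf g^t/(2\sqrt T)$ onto $\mathcal M$. It then broadcasts $\mathbf x^t$ for a uniformly random $t$, and the agents round as in Section III.

**Theorem 4.4 (Performance of Algorithm 2)** *Let $0<\gamma\le(3-\sqrt5)/2$, and let $f$ be $\mu$-monotone for a known $\mu$. For every $\varepsilon>0$, this protocol can be implemented with $\mathrm{poly}(n,1/\varepsilon)$ queries so that it is fully $\gamma$-private and has factor $\rho-\varepsilon$. It needs no shared seed.*

At $\gamma=1/3$, the optimal fully private factor is thus $0.32$ for arbitrary nonnegative submodular utilities. The local search bound is about $0.278$. The bound of [1], for monotone utilities, is about $0.283$ when $\kappa_{\max}=1$ and $0.039$ when $\kappa_{\max}=10$.

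The proofs are in the appendix.

## V. Conclusion

For non-monotone utilities and small $\gamma$, we located the limits of $\gamma$-private policy selection. Against outsiders, with a shared seed, the factor $\gamma$ becomes attainable at $\gamma=(1+o(1))/\log^*n$. Against the other agents, the loss is exactly $\gamma^3/(2-\gamma)^2$ for $\gamma\le(3-\sqrt5)/2$. We have not determined the fully private factor for larger $\gamma$, nor the lower-order term in the height of the tower.

## VI. Appendix

### A. Proof of Lemma 3.1

By Farkas' lemma, a $\gamma$-lottery of value at least $\zeta$ supported on $\mathcal F\subseteq\mathcal I$ exists if and only if no $(t,c,z)$ satisfies

$$t\ge0,\quad c\ge0,\quad z+\gamma c(\mathcal P)\le t\zeta-1,\quad tf(\mathcal S)-c(\mathcal S)\le z\ \ (\mathcal S\in\mathcal F).$$

Suppose that $\zeta\le(1-\varepsilon)\gamma\,\mathrm{OPT}$, and take a point satisfying the first three conditions. If $t=0$, it violates the constraint of $\emptyset$. If $t>0$, then by (2) it violates the constraint of the set returned for the prices $c/t$.

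The ellipsoid method [15, Ch. 6] therefore finds, in polynomial time, polynomially many sets for which the system is infeasible. A linear program over these sets gives the lottery. For larger $\zeta$, we declare failure if the routine ever fails to supply a violated constraint.

Finally, put $\zeta=(1-\varepsilon)\gamma J$ and bisect over the integers $0\le J\le f(\emptyset)+\sum_pf(\{p\})$. Every $J\le\mathrm{OPT}$ succeeds, so bisection finds a successful $J\ge\mathrm{OPT}$. ∎

### B. The hiding function

Fix an integer $K\ge2$ and $\eta\in(0,1]$. A *layer* consists of $r$ policies, with $K\mid r$, and has a uniformly random hidden subset of size $r/K$. For a set $\mathcal S$, let $\beta$ be the fraction of the hidden subset that it contains, and let $\alpha$ be the fraction of the rest of the layer. It then contains the fraction $x=((K-1)\alpha+\beta)/K$ of the whole layer. Define

$$\phi(\mathcal S)=\begin{cases}x^K,&\alpha-\beta\le K\eta,\\(\alpha-\eta)^{K-1}\big(\beta+(K-1)\eta\big),&\alpha-\beta>K\eta.\end{cases}$$

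On the line $\alpha-\beta=K\eta$, both expressions have value $x^K$ and gradient $((K-1)x^{K-1},x^{K-1})$ in $(\alpha,\beta)$. In each region, both partial derivatives are nonnegative and nondecreasing in both variables. Hence $\phi$ is an increasing supermodular set function. By the AM–GM inequality, $0\le\phi\le x^K\le1$. At $(\alpha,\beta)=(1,0)$ we have $\phi\le K\eta$.

Call $\mathcal S$ *quiet* if $\alpha-\beta\le K\eta$ in every layer.

**Lemma 6.1** *Suppose that $f$ depends on the hidden subsets of $L$ layers only through their functions $\phi$. The output of a protocol that makes at most $Q$ queries is quiet with probability at least $1-(Q+1)L\,\mathrm e^{-r\eta^2}$.*

*Proof:* The condition $\alpha-\beta>K\eta$ is equivalent to $\beta<x-(K-1)\eta$. For a fixed set and layer, Hoeffding's inequality for sampling without replacement bounds its probability by $\exp(-2r(K-1)^2\eta^2/K)\le\mathrm e^{-r\eta^2}$.

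Fix all coins and run the protocol with every $\phi$ replaced by $x^K$. Its queries and output are independent of the hidden subsets. If they are all quiet, the run on $f$ is identical. A union bound finishes the proof. ∎

### C. Proof of Theorem 4.1

Define

$$c_1=1,\qquad K_j=Lc_j,\qquad c_{j+1}=L^{2K_j+2}.$$

Put $K=K_L$ and $C=\sum_{j\le L}c_j\le K$. Since $L\ge5$, we have $K_1^{12}\le2^{2^L}$ and $K_{j+1}^{12}\le2^{K_j^{12}}$. Hence $K^{12}\le T_L\le n$.

Let $r$ be the largest multiple of $K$ with $Lr\le n$, so that $r\ge n/(2L)$. Each $K_j$ is a power of $L$ and divides $r$. Form $L$ layers, where layer $j$ has parameters $K_j$ and $\eta=1/(4K^2)$, fraction $x_j$ and hiding function $\phi_j$. Leftover policies have no effect. Define

$$f(\mathcal S)=\sum_{j=1}^Lc_j\,x_j(\mathcal S)\Big(1-\frac1{L^2}\sum_{i<j}\phi_i(\mathcal S)\Big).$$

Each product $x_j\phi_i$ has marginal gains that increase with $\mathcal S$, so $f$ is submodular. Moreover, $(1-1/L)\sum_jc_jx_j\le f\le\sum_jc_jx_j$. Thus $f$ is nonnegative, $(1-1/L)$-monotone and at most $C$.

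The set of all non-hidden policies has $x_j=1-1/K_j$ and $\phi_j\le K\eta$. Since $\sum_jc_j/K_j=1$,

$$\mathrm{OPT}\ge(C-1)(1-K\eta)\ge C-5/4.\tag{5}$$

For a quiet set,

$$f(\mathcal S)-\sum_j(c_j-1)x_j=\sum_jx_j\Big(1-\frac{c_j}{L^2}\sum_{i<j}x_i^{K_i}\Big)\le1+\frac1L.\tag{6}$$

To see the inequality, let $i$ be the first layer with $x_i\ge L^{-2}$, if there is one. The layers before it, or all layers if there is none, contribute at most $1/L$ in total. Layer $i$ contributes at most $1$. Every later layer contributes at most $0$, because $c_jL^{-2}x_i^{K_i}\ge c_{i+1}L^{-2-2K_i}=1$.

Next, $r\eta^2\ge n/(32K^5)\ge2\sqrt n$. By Lemma 6.1, non-quiet outputs contribute at most

$$C(2^{\sqrt n}+1)L\,\mathrm e^{-2\sqrt n}\le\gamma/4$$

to the expected utility, where we used $C,L,1/\gamma\le K\le n^{1/12}$.

Privacy gives $\mathbb E[x_j(\bar{\mathcal R})]\le\gamma$. Averaging (6) over the hidden subsets and the coins, and using $\gamma L\ge1+3\gamma$ and $1/L\le\gamma$, we obtain

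$$\mathbb E[f(\bar{\mathcal R})]\le\gamma(C-L)+1+\frac1L+\frac\gamma4\le\gamma\Big(C-\frac74\Big).$$

Some choice of hidden subsets satisfies this bound. For that choice, (5) gives $\mathbb E[f(\bar{\mathcal R})]\le\gamma(\mathrm{OPT}-1/2)$. The theorem follows because $2\,\mathrm{OPT}\le2K\le T_L$. ∎

### D. Proof of Theorem 4.2

All recorded sets are feasible. Let $v\ge h(\emptyset)\ge0$ be the value of $h$ on the returned set. We prove that

$$kv\ge\mathrm{OPT}-(1+\varepsilon)c(\mathcal P).\tag{7}$$

This implies (2). If $c(\mathcal P)\ge(1-\varepsilon)\mathrm{OPT}$, then $v\ge0$ suffices. Otherwise, use $\varepsilon c(\mathcal P)\le\varepsilon\,\mathrm{OPT}$ and $1/k\ge\gamma$.

*The guess.* Put $b^\star=\max\{c(\mathcal P\setminus\mathcal O),\varepsilon c(\mathcal P)\}$. If $p$ is the most expensive policy outside $\mathcal O$, then $c_p\le c(\mathcal P\setminus\mathcal O)\le nc_p$. Some guess therefore satisfies $b^\star\le b\le2b^\star$, and we fix it. Since $\mathcal B$ has maximum price, $c(\mathcal P\setminus\mathcal B)\le c(\mathcal P\setminus\mathcal O)\le b$. Hence $c(\mathcal Z)\le9b$.

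*One stage.* The set $\mathcal T=\mathcal S_i$ exists because the last ratio is zero and every $G_i\ge\tau>0$. Every policy outside $\mathcal O$ has price at most $b$. Submodularity gives

$$h(\mathcal T\cap\mathcal O)\le h(\mathcal T)+\sum_{p\in\mathcal T\setminus\mathcal O}\big(h(\mathcal T\setminus\{p\})-h(\mathcal T)\big)\le h(\mathcal T)+b\pi_i\le v+\frac{b+v}M.\tag{8}$$

For $j<i$ we have $\pi_j>G_j/b$, so

$$G_{j+1}=G_j-\pi_jc_{p_j}\le G_j\,\mathrm e^{-c_{p_j}/b}.$$

Nonnegativity of $f$ gives $G_0\le v_{\mathcal W}+\tau+Mb\le(1+M^2)\tau$. Together with $G_i\ge\tau$, this yields

$$c(\mathcal W\setminus\mathcal T)\le b\ln(1+M^2).\tag{9}$$

*The number of stages.* Let $M_1,\dots,M_s>8$ be the values of $M$ in the stages performed. By (9), $M_j\ge(\mathrm e^{M_{j+1}}-1)^{1/2}$. As $M_{j+1}>8$, this implies

$$M_j\ge4M_{j+1},\qquad M_j/2\ge2^{M_{j+1}/2}.$$

The first inequality gives $\sum_j1/M_j\le1/6$. The second gives $s\le\log^*M_1$ and $s-1\le\log^*M_2$, whenever these stages exist.

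We have $M_1\le1/\varepsilon$. Also $M_2\le n$, because every deleted policy has price at most $b$. Hence $s\le k-31$. The bound $s\le1+\log^*n$ holds for every guess, so the routine runs in polynomial time.

If $b=0$, then $\mathcal B\subseteq\mathcal O$. We count this case as a single stage with $\mathcal T=\mathcal B$, for which $h(\mathcal T\cap\mathcal O)\le v$.

*The final phase.* Let $\mathcal Y_1,\dots,\mathcal Y_{28}$ be the sets grown in $\mathcal Z$, and put $\mathcal O'=\mathcal O\cap\mathcal Z$. The gains of all insertions sum to at most $28v$. Fix $i$ and $p\in(\mathcal O'\setminus\mathcal Y_i)\cap\mathcal P_a$. We bound the marginal gain of $p$ at the final $\mathcal Y_i$ according to what first prevents its insertion into $\mathcal Y_i$.

- If nothing does, the marginal gain is at most $0$.
- If $p$ enters another set, its marginal gain is at most the gain of that insertion.
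- If $\mathcal Y_i$ exhausts the budget $\kappa_a$, its marginal gain is at most the average gain of the $\kappa_a$ insertions into $\mathcal Y_i\cap\mathcal P_a$. There are at most $\kappa_a$ such policies.

Each insertion is charged at most once in total, so $h(\mathcal Y_i\cup\mathcal O')\le29v$.

The sets $\mathcal Y_i$ are disjoint. Submodularity and nonnegativity therefore give $\sum_if(\mathcal Y_i\cup\mathcal O')\ge27f(\mathcal O')$. Also, $\sum_ic(\mathcal Y_i\cup\mathcal O')\le27c(\mathcal O')+c(\mathcal Z)$. Consequently,

$$h(\mathcal O')\le\frac{28\cdot29}{27}\,v+\frac b3.\tag{10}$$

*Summation.* The sets $\mathcal T$ of the stages and the set $\mathcal Z$ partition $\mathcal P$. Since $h$ is submodular and $h(\emptyset)\ge0$, it is subadditive on disjoint sets. By (8) and (10),

$$h(\mathcal O)\le sv+\frac{b+v}6+\frac{812}{27}v+\frac b3\le(s+31)v+\frac b2\le kv+c(\mathcal P\setminus\mathcal O)+\varepsilon c(\mathcal P).$$

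This is (7). Lemma 3.1 completes the proof. ∎

### E. Proof of Theorem 4.3

The first agent owns one policy $p_0$. The second owns one layer with $K=2$ and $\eta=\varepsilon/8$, and has budget $r$. Let $\chi$ indicate that $p_0\in\mathcal S$. For $\omega\in[0,1]$, define

$$f=\omega\chi\big(1-(1-\mu)\phi\big)+(1-\omega)\big(2x-(2-\mu)\phi\big).$$

This function is submodular, as in Appendix C. Both partial derivatives of $\phi$ are at most $1$, so $\bar f=\omega\chi+(1-\omega)(2x-\phi)$ is monotone and at most $1$. Since $\phi\le x\le1$, we have $\mu\bar f\le f\le\bar f$. Thus $f$ is nonnegative and $\mu$-monotone. Taking $p_0$ and the non-hidden half shows that $\mathrm{OPT}\ge1-4\eta$.

The second agent knows its own choice. Full privacy therefore bounds the conditional mean of $\chi$, given that choice, by $\gamma$. If the choice is quiet, the conditional mean utility is at most

$$G(x)=\omega\gamma\big(1-(1-\mu)x^2\big)+(1-\omega)\big(2x-(2-\mu)x^2\big).$$

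We have $y\le\gamma/(2-\gamma)\le1/2$. Hence we can choose $\omega\in[0,1]$ with

$$\omega\gamma(1-\mu)y=(1-\omega)\big(1-(2-\mu)y\big).$$

Then $G$ is concave and $G'(y)=0$, so $G\le G(y)=\rho$ by (4).

By Lemma 6.1, some instance has $\mathbb E[f(\bar{\mathcal R})]\le\rho+(Q+1)\mathrm e^{-r\eta^2}$. A factor $\rho+\varepsilon\le1$ thus forces $Q+1\ge(\varepsilon/2)\,\mathrm e^{\varepsilon^2r/64}$, where $r=n-1$. ∎

### F. Proof of Theorem 4.4

Divide $f$ by $f(\emptyset)+\sum_pf(\{p\})$, which we may assume is positive. Then $0\le f\le1$, $|\partial_pF|\le1$ and $\mathrm{OPT}\ge1/(n+1)$.

No operation of Algorithm 2 increases any $m_p$, so $\mathbf x\le\boldsymbol\theta$. Thus $\mathbf x\in\mathcal M\cap[0,\gamma]^n$, which gives privacy. There are at most $n/\delta$ steps, and $\|\mathbf g\|_\infty\le2$.

We first assume exact computations. Let $o_p=u_p$ for $p\in\mathcal O$ and $o_p=l_p$ otherwise, and define

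$$\Phi=(1-y)^2F(\mathbf l)+y^2F(\mathbf u)+\sigma F(\mathbf o)+\mathbf g\cdot(\mathbf 1_{\mathcal O}-\mathbf q).$$

*A step does not decrease $\Phi$.* Minimality in the preceding collapse gives $B\ge0$. Since $-B\le\partial_pF(\mathbf o)\le A$, the value $F(\mathbf o)$ falls by at most $(1-\nu)\delta A$ if $p\in\mathcal O$, and by at most $\nu\delta B$ otherwise. In both cases,

$$\Delta\Phi/\delta\ge\nu\big((1-y)^2A-\sigma(1-q_p)B\big)+(1-\nu)\big(y^2B-\sigma q_pA\big).\tag{11}$$

If the algorithm takes the first branch, (11) is nonnegative by its rule. Otherwise $\nu=\theta_p$, $A>0$ and $0\le B<\sigma q_pA/y^2$. The right side is affine in $B$, so we check the two endpoints.

- At $B=\sigma q_pA/y^2$, it equals $\theta_pA(1-y)^2(1-2q_p)^2\ge0$.
- At $B=0$, by (4) it is at least $\sigma A(\theta_p\lambda-(1-\theta_p)q_p)$. This is nonnegative for $\theta_p=\gamma$ because $\gamma\lambda=1-\gamma$, and for $\theta_p=q_p$ because $\lambda\ge1$.

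*A collapse.* Primes denote the new state. Put $\mathbf d=\mathbf l'-\mathbf l$ and $\mathbf e=\mathbf u-\mathbf u'$. A multilinear function on a box attains its minimum at a vertex. Minimality of $\mathcal S$ therefore gives

$$F(\mathbf u'+\mathbf z)\ge F(\mathbf u')\qquad\text{for }\mathbf 0\le\mathbf z\le\mathbf e.\tag{12}$$

In particular, for $p\in\mathcal S$, $\partial_pF\ge0$ at every point below $\mathbf u'$.

Let $\psi_p=w_p\partial_pF(\mathbf l')$ for $p\in\mathcal S$ with $q_p<\gamma$, and $\psi_p=0$ otherwise. We claim that

$$X:=F(\mathbf l')-F(\mathbf l)+\boldsymbol\psi\cdot(\mathbf 1_{\mathcal O}-\mathbf q)\ge0,\qquad F(\mathbf o)-F(\mathbf o')\le\lambda X.\tag{13}$$

Use the subscripts $0$, $1$ and $2$ for restriction to $\mathcal S\setminus\mathcal O$, to $\{p\in\mathcal S\cap\mathcal O:q_p\ge\gamma\}$, and to the rest of $\mathcal S$, respectively. By (3),

$$F(\mathbf l')-F(\mathbf l+\mathbf d_1)\ge(\mathbf d_0+\mathbf d_2)\cdot\nabla F(\mathbf l')\ge\boldsymbol\psi\cdot\mathbf q.$$

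Hence

$$X\ge F(\mathbf l+\mathbf d_1)-F(\mathbf l)+\boldsymbol\psi\cdot\mathbf 1_{\mathcal O}\ge0.\tag{14}$$

Put $\bar{\mathbf o}=\mathbf o-\mathbf e_1\ge\mathbf l+\mathbf d_1$. Since $\mathbf e_1=\lambda\mathbf d_1$, (3) gives

$$F(\mathbf o)-F(\bar{\mathbf o})\le\lambda\,\mathbf d_1\cdot\nabla F(\mathbf l+\mathbf d_1)\le\lambda\big(F(\mathbf l+\mathbf d_1)-F(\mathbf l)\big).\tag{15}$$

Next, $\bar{\mathbf o}+\mathbf d_0/\gamma=\mathbf o'+\mathbf z$ with $\mathbf z=\mathbf e_2+\lambda\mathbf d_0\le\mathbf e$. By (12) and $\mathbf o'\le\mathbf u'$, we have $F(\mathbf o'+\mathbf z)\ge F(\mathbf o')$. Concavity along $\mathbf d_0$ now yields

$$(1-\gamma)F(\bar{\mathbf o})+\gamma F(\mathbf o')\le F(\bar{\mathbf o}+\mathbf d_0)=F(\mathbf o'+\mathbf e_2)\le F(\mathbf o')+\boldsymbol\psi\cdot\mathbf 1_{\mathcal O}.$$

The assumption on $\gamma$ is equivalent to $1/(1-\gamma)\le\lambda$. Therefore $F(\bar{\mathbf o})-F(\mathbf o')\le\lambda\,\boldsymbol\psi\cdot\mathbf 1_{\mathcal O}$. Adding (15) and using (14) proves (13).

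*The guarantee of one run.* After the first collapse, $F(\mathbf u')\ge\mu F(\mathbf o')$. By (4) and (13),

$$\Phi\ge\rho\big(\lambda X+F(\mathbf o')\big)\ge\rho\,\mathrm{OPT}.$$

In a later collapse, (13) and $\sigma\le\rho$ give $\Delta\Phi\ge y^2(F(\mathbf u')-F(\mathbf u))$. Just after the previous collapse, $F(\mathbf u^{\mathcal S})\ge F(\mathbf u)$ held for every $\mathcal S$. The single step since then changed each side by at most $\delta$. Hence $\Delta\Phi\ge-2\delta$.

At most $n$ collapses are nonempty, and $\mathbf l=\mathbf o=\mathbf u=\mathbf x$ at termination. Thus

$$F(\mathbf x)\ge\rho\,\mathrm{OPT}-\mathbf g\cdot(\mathbf 1_{\mathcal O}-\mathbf q)-2n\delta.\tag{16}$$

*Sampling errors.* Let $\xi=\delta^2/n$. We estimate derivatives to within $\xi$ by sampling, and replace a negative estimate of $B$ by zero.

For a collapse, draw independent uniform variables $U_p\in[0,1]$. The function $\mathcal S\mapsto f(\{p:U_p\le u^{\mathcal S}_p\})$ is submodular and has mean $F(\mathbf u^{\mathcal S})$. With high probability, an average of polynomially many copies is within $\xi/2$ of this mean for all $\mathcal S$. Exact polynomial-time submodular minimization [15] of that average then gives a $\xi$-minimizer.

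With these estimates, (12) holds up to $\xi$. The two sign conditions become $w_p\partial_pF(\mathbf u')\ge-2\xi$ for $p\in\mathcal S$, and $\delta B\ge-2\xi$. They enter the argument only with these weights. Since $\lambda\rho\le1$, each iteration loses an additional $O(n\xi)$ in $\Phi$. So (16) holds with $O(n\delta)$ in place of $2n\delta$.

We take enough samples that all estimates succeed with probability at least $1-\varepsilon/2$. Feasibility and privacy hold even if they fail.

*Averaging over rounds.* The projected updates satisfy $\sum_t\mathbf g^t\cdot(\mathbf 1_{\mathcal O}-\mathbf q^t)\le2n\sqrt T$, by the standard telescoping of $\|\mathbf q^t-\mathbf 1_{\mathcal O}\|^2$ [16]. Averaging (16) gives

$$\frac1T\sum_{t=1}^TF(\mathbf x^t)\ge\rho\,\mathrm{OPT}-\frac{2n}{\sqrt T}-O(n\delta).$$

Taking $T=\Theta(n^4/\varepsilon^2)$ and $\delta=\Theta(\varepsilon/n^2)$ makes the error at most $\varepsilon\,\mathrm{OPT}/2$. Rounding loses nothing in expectation, so the factor is at least $\rho-\varepsilon$. ∎
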